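\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{{\rm var}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title[RDD with many small sub-populations]{Minimax estimation of the average effect in regression discontinuity designs with many small sub-populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hierarchical models for regression discontinuity designs combine $J$ known sub-populations of size $n$. We ask how well the average of the $J$ effects can be estimated when each sub-population has its own regression function, of smoothness $s$ on either side of the cut-off, and its own unknown density of the running variable, of smoothness $\beta<s$. Suppose first that $\beta>0$ and that $J$ is at most polynomial in $n$. With $N=nJ$, the usual rate $N^{-s/(2s+1)}$ is attainable if and only if $n$ is at least of order $N^{(1-\beta/s)/(2s+1)}$. If also $s\le\beta+1$, we find the minimax rate up to constants, and it has infinitely many regimes. Suppose next that the densities are only continuous and lie between fixed positive bounds. Then for every $s$ the minimax error is $n^{-s}\exp\{-(2+o(1))\sqrt{s\kappa\log(J/n^{2s})}\}$ with an explicit $\kappa$, provided that $J\ge n^{2s+\eta}$ and $n\ge C\sqrt{\log J}$. The lower bounds use exchangeable sub-populations with Gaussian errors and no manipulation, and they apply to every procedure, hierarchical or not.
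\end{abstract}

\maketitle

\section{Introduction}

In a regression discontinuity design (RDD), a unit is treated when its running variable crosses a cut-off, and the causal effect at the cut-off is read from the jump in the mean outcome \citep{TC60,HTV01}. The units often belong to known sub-populations, such as schools, states or time periods, each too small to be analyzed well alone. \citet{TWR25} propose a hierarchical Gaussian process model for this setting, in which the sub-population effects $\delta_1,\dots,\delta_J$ vary around a common mean. Their consistency theorem keeps $J$ fixed. It therefore leaves open the question that motivates the model: how far can many sub-populations make up for the small size of each?

We answer this question for the average effect $\bar\delta=J^{-1}\sum_j\delta_j$, the finite-population counterpart of the hierarchical mean. The answer depends on an assumption that is easy to overlook. \citet{TWR25} give the running variable the same distribution in all sub-populations. The pooled data then form an ordinary RDD with effect $\bar\delta$, and the size $n$ of a sub-population does not matter. In applications the density $p_j$ of the running variable usually differs from one sub-population to the next, and both standard methods then run into trouble. Pooling estimates $\sum_jp_j(0)\delta_j/\sum_jp_j(0)$ rather than $\bar\delta$. Averaging separate local polynomial fits requires observations near the cut-off in every sub-population. The bandwidth cannot fall below $1/n$, so for regression functions of smoothness $s$ the worst-case bias stays of order $n^{-s}$ however large $J$ is.

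We determine how far one can go below this floor. Let $N=nJ$ and let the densities have smoothness $\beta<s$. When $\beta>0$ and $J$ is at most polynomial in $n$, the usual rate $N^{-s/(2s+1)}$ is attainable exactly when $n\gtrsim N^{(1-\beta/s)/(2s+1)}$. If in addition $s\le\beta+1$, the minimax rate is
\[
\max_{k\ge0}\,(Nn^k)^{-1/(2+\tau_k)},\qquad \tau_k=\frac{k+1-\beta/s}{s+(k-1)\beta},
\]
and every $k$ is the maximizer for some range of $n$. The $k$th regime is governed by sets of $k+1$ observations from one sub-population that all fall very close to the cut-off.

The usual analysis of a single RDD assumes only that the density is continuous and positive. For this case, and for every $s$, we show that the floor $n^{-s}$ can be beaten, but only by the factor $\exp\{-(2+o(1))\sqrt{s\kappa\log(J/n^{2s})}\}$. This holds when $J\ge n^{2s+\eta}$ and $n\ge C\sqrt{\log J}$. In particular, if $n=J^{o(1)}$ no estimator converges at a polynomial rate. Local polynomial regression is known for being insensitive to the density of the running variable. No estimator retains that property when many small sub-populations are averaged.

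We review related work below. Section~\ref{sec:model} gives the model and the theorems, Section~\ref{sec:comp} constructs the estimators, and Section~\ref{sec:disc} lists what remains open. The proofs are in the appendix.

\subsection{Background and literature review}

For a single RDD, identification is due to \citet{HTV01}. Minimax estimation at a boundary and optimal confidence intervals are treated by \citet{CFM97} and \citet{AK18}. No smoothness of the density is needed for the optimal rate. \citet{BRBM19} introduced Gaussian process regression for RDD, and \citet{SIK23} and \citet{TWR25} developed hierarchical models for known sub-populations.

That pooling weights each effect by a density at the cut-off was shown by \citet{CKTV16}. \citet{Bert20} obtains minimax rates for averages over many cut-offs, using smoothness of the effect as a function of the cut-off. We assume no relation between different sub-populations. \citet{CCE26} aggregate discontinuities over finitely many cells, and \citet{NOR26} study inference in RDD with clustered data. To our knowledge, the minimax rate for $\bar\delta$ below the floor $n^{-s}$ has not been found before.

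Ours is an incidental parameter problem \citep{NS48} in which each incidental parameter is a pair of functions. Higher-order corrections for finite-dimensional incidental parameters are given by \citet{BJW24}. \citet{LW21} bound treatment effects through polynomials in the propensity scores of small groups, and \citet{ZBHK24} study minimax estimation of treatment effects with many discrete strata.

The closest methods come from two other lines of work. The first is the theory of higher-order influence functions \citep{RLTV08,RLMTV17}, from which we take the idea of truncating a multi-resolution expansion in $U$-statistics. The upper bounds in that theory can depend on the smoothness of the covariate density, whereas the lower bounds of \citet{RTLV09} do not. In our problem we match this dependence from below. The second is the pairing of polynomial approximation with moment-matching priors \citep{LNS99,CL11,WY16}; see \citet{LK26} for recent related work on populations of parameters. The new ingredients are a decomposition of the numerator of a ratio across two bandwidths, a prior that uses the same two bandwidths, and the choice of a different polynomial degree at each bandwidth.

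\section{Model and methodology}\label{sec:model}

\subsection{Model}

For $j=1,\dots,J$ we observe $n$ identically distributed pairs $(Z_{ij},Y_{ij})$, and all $N=nJ$ pairs are independent. A unit is treated when $Z_{ij}\ge0$. Let $p_j$ be the density of $Z_{ij}$ on $[-1,1]$ and let $m_j(z)=\E(Y_{ij}\mid Z_{ij}=z)$. When the conditional means of the potential outcomes are continuous at zero, the effect in sub-population $j$ is $\delta_j=m_j(0+)-m_j(0-)$. The estimand is $\bar\delta=J^{-1}\sum_j\delta_j$.

Write $\|f\|_s\le L$ if the derivatives of $f$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$ and the last of them is H\"older with exponent $s+1-\lceil s\rceil$ and constant $L$. Fix $s>0$, $\beta\ge0$, $0<a<1/2<b$, $L\ge1$ and $\sigma>0$. We assume for every $j$ that
\begin{enumerate}
\item $p_j$ is continuous and $a\le p_j\le b$, and if $\beta>0$ then $\|p_j\|_\beta\le L$;
\item $\|m_j\|_s\le L$ on each of $[-1,0)$ and $[0,1]$;
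\item $\var(Y_{ij}\mid Z_{ij})\le\sigma^2$.
\end{enumerate}
The minimax root mean squared error over all such distributions is
\[
\Risk(n,J)=\inf_{\hat\delta}\,\sup\,\{\E(\hat\delta-\bar\delta)^2\}^{1/2}.
\]
The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the fixed quantities above and on $\gamma$ or $\eta$ below.

\subsection{Minimax rates}

For $0<\beta<s$ define
\begin{equation}\label{eq:rate}
\tau_k=\frac{k+1-\beta/s}{s+(k-1)\beta},\qquad
\eps(n,J)=\max_{k\ge0}\,(Nn^k)^{-1/(2+\tau_k)}.
\end{equation}
The sequence $\tau_k$ is strictly concave and increases from $\tau_0=1/s$ to $1/\beta$. The term $k=0$ is the usual rate.

\begin{theorem}[Smooth densities]\label{thm:smooth}
Let $0<\beta<s$ and $\gamma>0$. The following hold for all large $n$ and all $J\le n^\gamma$.
\begin{enumerate}
\item[(a)] $\Risk(n,J)\ge c\,\eps(n,J)$.
\item[(b)] If $s\le\beta+1$, then $\Risk(n,J)\le C\,\eps(n,J)$. If $s>\beta+1$, the same bound holds whenever $\eps(n,J)\ge n^{-s(s-1)/(s-1-\beta)}$.
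\end{enumerate}
\end{theorem}

By strict concavity, each $k$ is the unique maximizer in Eq.~\eqref{eq:rate} for an interval of values of $\log n/\log N$. Table~\ref{tab:rates} shows the first regimes for bounded curvature and Lipschitz densities. In that case separate fits need $n\gtrsim N^{1/5}$ to reach the usual rate, whereas $N^{1/10}$ is necessary and sufficient.

\begin{table}[ht]
\caption{The minimax rate for $s=2$ and $\beta=1$}\label{tab:rates}
\centering
\begin{tabular}{|c|c|c|}
\hline
$k$ & Sub-population size & Rate\\ \hline
0 & $N^{1/10}\le n$ & $N^{-2/5}$\\ \hline
1 & $N^{1/32}\le n\le N^{1/10}$ & $(Nn)^{-4/11}$\\ \hline
2 & $N^{1/66}\le n\le N^{1/32}$ & $(Nn^2)^{-6/17}$\\ \hline
\end{tabular}
\end{table}

Two consequences hold without the restriction $s\le\beta+1$.

\begin{corollary}\label{cor:threshold}
Let $0<\beta<s$.
\begin{enumerate}
\item[(a)] Along any sequence with $n\to\infty$ and $J\le n^\gamma$, we have $\Risk(n,J)=O(N^{-s/(2s+1)})$ if and only if $n\gtrsim N^{(1-\beta/s)/(2s+1)}$.
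\item[(b)] Let $J=\lfloor n^\gamma\rfloor$. The lower and upper limits of $-\log\Risk(n,J)/\log J$ as $n\to\infty$ both tend to $\beta/(2\beta+1)$ as $\gamma\to\infty$.
\end{enumerate}
\end{corollary}

Thus, as the sub-populations become small relative to their number, the smoothness of the density replaces that of the regression function in the rate. When $\beta=0$ the limiting exponent is zero. The next theorem finds the rate in that case.

\begin{theorem}[Continuous densities]\label{thm:rough}
Let $\beta=0$, $s>0$ and $\eta>0$, and put
\[
\kappa=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad \Lambda=\log\frac{J}{n^{2s}}.
\]
There is a constant $C$ such that, for all large $J$ and all $n$ with $J\ge n^{2s+\eta}$ and $n\ge C\sqrt{\log J}$,
\[
\Risk(n,J)=n^{-s}\exp\left\{-2\sqrt{s\kappa\Lambda}+O(\log\Lambda)\right\}.
\]
\end{theorem}

Some lower bound on $n$ is needed. The following proposition shows that the formula fails when $n=o(\sqrt{\log J})$.

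\begin{proposition}\label{prop:id}
For all $s>0$, $\beta\ge0$ and $n\ge1$, we have $\inf_J\Risk(n,J)>0$. If $\beta=0$, then $\Risk(n,J)\ge ce^{-\kappa n}$ for all $n$ and $J$.
\end{proposition}

All the lower bounds are proved with independent and identically distributed sub-populations and $N(0,\sigma^2)$ errors. The densities are continuous at the cut-off, and $m_j(z)=f_j(z)+\delta_j1_{\{z\ge0\}}$ with $f_j$ smooth across it, as in \citet{TWR25}. The difficulty therefore does not come from manipulation, kinks or unknown error distributions. It comes from dependence between the regression function of a sub-population and its density.

\section{Computation}\label{sec:comp}

Both estimators have the form $\hat\delta=J^{-1}\sum_j(T_j^+-T_j^-)$, where $T_j^\pm$ estimates $m_j(0\pm)$ from sub-population $j$ alone. These statistics have very small bias and possibly very large variance, and averaging controls the variance. We drop the index $j$ and describe $T=T^+$. The statistic $T^-$ is obtained by reflecting the data.

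Let $r=\lceil s\rceil$, $w(t)=(1,t,\dots,t^{r-1})^\top$ and $\Gamma=\int_0^1w(t)w(t)^\top dt$. For $0<h\le1$ put
\[
G(h)=\int_0^1w(t)w(t)^\top p(ht)\,dt,\qquad v(h)=\int_0^1w(t)\,m(ht)\,p(ht)\,dt.
\]
These are the expectations of $w(Z/h)w(Z/h)^\top$ and $w(Z/h)Y$, each multiplied by $h^{-1}1_{\{0\le Z\le h\}}$. The second moments of these summands are $O(1/h)$. Since $a\Gamma\preceq G(h)\preceq b\Gamma$, Taylor's theorem gives
\begin{equation}\label{eq:locpoly}
G(h)^{-1}v(h)=\vartheta(h)+O(h^s),\qquad \vartheta(h)=\bigl(m^{(i)}(0)h^i/i!\bigr)_{0\le i<r}.
\end{equation}

\subsection{Smooth densities}\label{sec:est1}

Let $\eps=\eps(n,J)$ and $h_0=\max(1/n,\eps^{1/s})$, and let $M$ be a large fixed integer. Split the sample into two halves, and each half into $2M+1$ blocks of nearly equal size. In each half the first block gives a pilot $\hat p$: the fraction of its running variables in $[0,n^{-1/2}]$, multiplied by $n^{1/2}$ and truncated to $[a,b]$. The \emph{block estimate} of a product of at most $2M$ expectations replaces each factor by its sample mean on a different one of the remaining blocks. It is unbiased given the pilot, and we extend it to sums by linearity.

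From the first half, compute the block estimate $\hat\vartheta=(\hat\vartheta_0,\dots,\hat\vartheta_{r-1})$ of
\begin{equation}\label{eq:neumann}
\sum_{u<M}\{I-(\hat p\Gamma)^{-1}G(h_0)\}^u(\hat p\Gamma)^{-1}v(h_0).
\end{equation}
If $\eps\ge n^{-s}$, set $T=\hat\vartheta_0$.

Otherwise $h_0=1/n$, and we use the second half with its own pilot. Put $\hat Q(z)=\sum_{1\le i<r}\hat\vartheta_i(nz)^i$ and $Q=\E\hat Q$. Let $x_l=\log n+l$ and $h_l=e^{-x_l}$ for $0\le l\le l_*$, where $l_*$ is the first index with $h_l\le\eps^{1/s}$. Let $K$ be a bounded function supported on $[0,1]$ with $\int K=1$ and $\int t^iK(t)\,dt=0$ for $1\le i\le2r$. With $K_l(z)=K(z/h_l)/h_l$, define
\[
P_l=\E K_l(Z),\qquad U_l=\E\,K_l(Z)\{Y-Q(Z)\}.
\]
Sample means for $U_l$ use $\hat Q$ in place of $Q$. Write $\nabla P_l=P_l-P_{l-1}$, and similarly $\nabla U_l$.

Each level $l\ge1$ is paired with the coarser level
\[
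l'=\max\{0,\lfloor(1-\beta/s)x_l-\log n\rfloor\}<l.
\]
Define
\[
W_{l'l}=P_{l'}\nabla U_l-U_{l'}\nabla P_l,\qquad
W_{il}=\nabla P_i\nabla U_l-\nabla U_i\nabla P_l\quad(l'<i<l).
\]
These sum over $i$ to $P_{l-1}U_l-U_{l-1}P_l$. Hence
\begin{equation}\label{eq:telescope}
\frac{U_{l_*}}{P_{l_*}}=\frac{U_0}{P_0}+\sum_{l=1}^{l_*}\sum_{i=l'}^{l-1}\frac{W_{il}}{P_lP_{l-1}}.
\end{equation}
On the right, replace each $1/P_l$ by $\hat p^{-1}\sum_{u<M}(1-P_l/\hat p)^u$. Then substitute $\hat p-P_l=(\hat p-P_0)-\nabla P_1-\dots-\nabla P_l$ and multiply out. This yields $M$ \emph{base terms} from $U_0/P_0$, and \emph{correction terms}
\begin{equation}\label{eq:term}
\pm\,\hat p^{-2-u-q}(\hat p-P_0)^u\,W_{il}\,\nabla P_{l_1}\cdots\nabla P_{l_q},\qquad 1\le l_1,\dots,l_q\le l,
\end{equation}
with $u+q\le2M-2$. Each index $(i,l,l_1,\dots,l_q)$ occurs a bounded number of times. To such a term we attach the numbers
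\begin{equation}\label{eq:Hy}
H=\beta\sum_{t=1}^qx_{l_t}+\begin{cases}sx_i+\beta x_l,&i>0,\\ sx_l,&i=0,\end{cases}
\qquad y=(i-l')+\sum_{t=1}^q(l-l_t).
\end{equation}
The term has size $O(e^{-H})$, and $y$ measures its distance from the least favorable configuration. Algorithm~\ref{alg:est} keeps the terms that are large enough to matter.

\begin{algorithm}
\caption{The statistic $T$ for $\beta>0$}\label{alg:est}
\begin{algorithmic}
\State Compute $\hat\vartheta$ from the first half of the sample
\If{$\eps\ge n^{-s}$}
\State Output $T=\hat\vartheta_0$
\Else
\State $\chi\gets1-\beta\tau_{2M}$
\State Keep the base terms, and the terms \eqref{eq:term} with $H\le\log(1/\eps)+\beta\chi y/2$
\State Output the block estimate $T$ of their sum from the second half
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Continuous densities}\label{sec:est2}

A pilot is now of no use, because the density near the cut-off need not resemble the density elsewhere. We approximate the denominators uniformly instead. Put $p_0=(a+b)/2$, $A=(b-a)/2$ and $\rho=e^{-\kappa}$, so that $p_0/A=(1+\rho^2)/(2\rho)$. In this subsection $h_l=e^{-l}$, $G_l=G(h_l)$ and $v_l=v(h_l)$ for $l\ge0$. We also set $G_{-1}=p_0\Gamma$ and $v_{-1}=0$. Let $F_l$ be the first coordinate of $G_l^{-1}v_l$.

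Let $S_l$ be the block diagonal matrix with blocks $A^{-1}(\Gamma^{-1/2}G_i\Gamma^{-1/2}-p_0I)$ for $i=l-1,l$. It is symmetric of order $2r$, and $\|S_l\|\le1$. Define
\[
\Xi_l=(F_l-F_{l-1})\det\{(1+\rho^2)I+2\rho S_l\}.
\]
The determinant is a constant multiple of $\det G_{l-1}\det G_l$. By Cramer's rule, $\Xi_l$ is therefore a fixed polynomial of degree at most $2r$ in $(S_l,v_{l-1},v_l)$. Expand
\[
\det\{(1+t^2)I+2tS\}^{-1}=\sum_{i\ge0}C_i(S)\,t^i.
\]
Each $C_i$ is a polynomial of degree at most $i$ in the entries of $S$.

Set
\[
B=2\sqrt{s\kappa\Lambda}-(7s+2)\log\Lambda,\qquad \eps_*=n^{-s}e^{-B},
\]
and let $l_*$ be the first index with $h_l^s\le\eps_*$. For $0\le l\le l_*$ put
\[
k_l=\max\{0,\lceil\kappa^{-1}\log(h_l^s/\eps_*)\rceil\},\qquad
\Phi_l=\Xi_l\sum_{i\le k_l}C_i(S_l)\rho^i.
\]
The polynomial $\Phi_l$ has degree at most $k_l+2r$ in a vector of expectations. Let $T_l$ be its unbiased estimate from Lemma~\ref{lem:poly}, and set $T=\sum_{l\le l_*}T_l$.

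\section{Discussion}\label{sec:disc}

With a common distribution of the running variable, more sub-populations are as good as more observations for estimating the average effect. When the distributions differ and are less smooth than the regression functions, this remains true only down to a minimal sub-population size. Below that size the rate depends on the smoothness of the densities. No choice of prior or kernel avoids this, so a hierarchical analysis that does better must rely on a further assumption, such as independence between the effects and the densities.

The results have several limits. They concern the average effect and equal sub-population sizes. For $\beta>0$ they require $J$ to be at most polynomial in $n$. For $s>\beta+1>1$ the two bounds are shown to match only in the range given in Theorem~\ref{thm:smooth}(b), and the rate beyond that range is open. Finally, the estimators use $s$, $\beta$, $a$ and $b$, and their constants are large. They establish what is attainable, and we have not studied them numerically. Practical and adaptive versions would be of interest, as would an extension to fuzzy designs.

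\appendix

\section{Proofs}

We use Bernstein's inequality, which gives $|F'(0)|\le D\sup_{[-1,1]}|F|$ for a polynomial $F$ of degree at most $D$. We also use the following multivariate Markov inequality.

\begin{theorem}[\citealp{Wil74}]\label{thm:markov}
Let $\mathcal K$ be a compact convex subset of a Euclidean space, with minimal width $\omega>0$. Every real polynomial $F$ of total degree at most $D$ satisfies $\sup_{\mathcal K}|{\rm grad}\,F|\le4D^2\omega^{-1}\sup_{\mathcal K}|F|$.
\end{theorem}

Since the sub-populations are independent, a statistic $T$ with bias at most $B_1$ and variance at most $B_2^2$, uniformly over the model, gives
\begin{equation}\label{eq:average}
\Risk(n,J)\le2B_1+2B_2/\sqrt J.
\end{equation}

\subsection{Proof of Theorem \ref{thm:smooth}}

Put $d_k=s+(k-1)\beta$. A direct calculation gives
\begin{equation}\label{eq:tau}
\tau_k=\frac1\beta-\frac{(s-\beta)^2}{s\beta d_k},\qquad
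\tau_k-\tau_{k-1}=\frac{1-\beta/s}{d_k}\cdot\frac{s-\beta}{d_{k-1}}\le\frac{1-\beta/s}{d_k}.
\end{equation}
By the definition of $\eps=\eps(n,J)$,
\begin{equation}\label{eq:budget}
J\eps^2\ge n^{-(k+1)}\eps^{-\tau_k}\qquad\text{for all }k\ge0,
\end{equation}
with equality at a maximizer. Also $n^{-(\gamma+1)/2}\le\eps\le n^{-\beta/(2\beta+1)}$.

\begin{proof}[Proof of part (a)]
We use the notation of Lemma~\ref{lem:lower}, with $p_*\equiv1/2$. Let $k$ be a maximizer in Eq.~\eqref{eq:rate}, and let $\lambda>0$ be a small constant.

If $k=0$, give every sub-population the density $1/2$ and the regression function $\pm\lambda h^s\phi(z/h)1_{\{z\ge0\}}$, with $h=N^{-1/(2s+1)}$. The two laws have Kullback--Leibler divergence $O(\lambda^2)$, and their values of $\bar\delta$ differ by $2\lambda\eps$. The two-point bound gives the claim.

Now let $k\ge1$. Comparing Eq.~\eqref{eq:budget} at $k$ and $k-1$ gives $\eps^{\tau_k-\tau_{k-1}}\le1/n$. Since $\tau_k-\tau_{k-1}\to0$ and $\eps\ge n^{-(\gamma+1)/2}$, the index $k$ is bounded by a constant. Take
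\[
h=\eps^{1/d_k},\qquad h_0=h^{1-\beta/s},\qquad \alpha=\lambda h_0^s,\qquad A=\lambda h^\beta.
\]
By Eq.~\eqref{eq:tau}, $h\le h_0\le1/n$. The densities satisfy Assumption (1) when $\lambda$ is small. Assumption (2) follows from Eq.~\eqref{eq:holder}, because $h_0^sh^\beta=h^s$.

We have $\alpha A^k=\lambda^{k+1}\eps$ and $nh_0(nh)^k=n^{k+1}\eps^{\tau_k}=1/(J\eps^2)$. Therefore
\[
J\alpha^2nh_0(C_0A^2nh)^k=C_0^k\lambda^{2k+2},
\]
which is at most $1/(2C_0)$ for small $\lambda$. Since $\alpha\le n^{-s}$, a large fixed $D$ makes $J(C_0\alpha^2)^D\to0$. The last display and $nh\le nh_0\le1$ also give $JA^{2k}\gtrsim\alpha^{-2}\to\infty$. As $\rho\ge A$, both conditions of Lemma~\ref{lem:lower} hold, and $\Risk(n,J)\gtrsim\alpha A^k\gtrsim\eps$.
\end{proof}

\begin{proof}[Proof of part (b)]
Suppose $\eps\ge n^{-s}$. By Lemma~\ref{lem:pilot}, $T$ has bias $O(\eps)$ and variance $O(n^{-1}\eps^{-1/s})$. The latter is $O(J\eps^2)$ by Eq.~\eqref{eq:budget} with $k=0$, so Eq.~\eqref{eq:average} finishes this case.

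Suppose $\eps<n^{-s}$. Then $J\eps^2\ge1$ by the same inequality. It suffices to show that $T$ has bias $O(\eps)$ and second moment $O(J\eps^2)$.

\emph{Step 1: truncating the reciprocals.} By Lemma~\ref{lem:sizes}, the left side of Eq.~\eqref{eq:telescope} is $m(0)+O(\eps)$, and $\sum_{l,i}|W_{il}|=O(1)$. The error made in replacing $1/P_l$ is $(1-P_l/\hat p)^M/P_l$. Its expected absolute value is $O(n^{-cM})$ by Eq.~\eqref{eq:pilot} and Lemma~\ref{lem:sizes}. This is $O(\eps)$ for large $M$. So the sum of all base and correction terms has expectation $m(0)+O(\eps)$.

\emph{Step 2: size and variance of one term.} By Lemma~\ref{lem:sizes}, the term \eqref{eq:term} is $O(e^{-H})$. A sample mean at level $l$ has second moment $O(1+1/(nh_l))=O(e^l)$. For $U_l$ this uses $\E|\hat\vartheta|^2=O(1)$. Each product contains exactly one factor of type $U$, and the blocks are independent. Hence the block estimate of the term is unbiased given the pilot, and has second moment $O(e^V)$ with
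\[
V=i+l+l_1+\dots+l_q.
\]
The base terms have second moments $O(1)$.

Put $k=q+1$ if $i>0$, and $k=q$ if $i=0$. We claim that
\begin{equation}\label{eq:key}
V\le\tau_kH-(k+1)\log n-\chi y+O(1).
\end{equation}
If $i>0$, the identity $\tau_kd_k=k+1-\beta/s$ gives
\[
\tau_kH-V-(k+1)\log n=(s\tau_k-1)\{x_i-(1-\beta/s)x_l\}+(1-\beta\tau_k)\sum_t(l-l_t).
\]
Here $x_i-(1-\beta/s)x_l\ge i-l'-1$. Moreover $s\tau_k-1\ge1-\beta/s\ge\chi$ since $k\ge1$, and $1-\beta\tau_k\ge\chi$ since $k\le2M$. If $i=0$, then $l'=0$, and the same identity gives
\[
\tau_kH-V-(k+1)\log n=\beta(\tau_k-1/s)x_l+(1-\beta\tau_k)\sum_t(l-l_t)\ge\chi y.
\]
This proves Eq.~\eqref{eq:key}.

\emph{Step 3: summation.} Sort the correction terms into classes according to whether $i=0$, the value of $q$, and the vector $(i-l',l-l_1,\dots,l-l_q)$. There are $O((1+y)^{2M})$ classes with a given $y$. Within a class the terms are indexed by $l$, with bounded multiplicity, and $H$ grows by at least $\beta$ when $l$ grows by one. Sums over a class are therefore dominated by geometric series.

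The discarded terms of a class add up to $O(\eps e^{-\beta\chi y/2})$. Summing over the classes shows that the bias is $O(\eps)$. For the kept terms of a class, Eq.~\eqref{eq:key}, the bound $\beta\tau_k<1$ and Eq.~\eqref{eq:budget} give
\[
\sum e^{V/2}\lesssim\{n^{-(k+1)}\eps^{-\tau_k}\}^{1/2}e^{-\chi y/4}\le(J\eps^2)^{1/2}e^{-\chi y/4}.
\]
Summing over the classes and using Minkowski's inequality gives $\E T^2\lesssim J\eps^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Let $\eps_k$ be the $k$th term in Eq.~\eqref{eq:rate}. Then
\[
(\eps_k/\eps_0)^{2+\tau_k}=n^{-k}\eps_0^{-(\tau_k-\tau_0)}\le\bigl(n^{-1}\eps_0^{-(\tau_1-\tau_0)}\bigr)^k
\]
by concavity, with equality for $k=1$. Also $\eps_0^{-(\tau_1-\tau_0)}=N^{(1-\beta/s)/(2s+1)}$. The maximizing $k$ is bounded, so $\eps=O(\eps_0)$ exactly when $n\gtrsim N^{(1-\beta/s)/(2s+1)}$. In that case $\eps\gtrsim n^{-s^2/(s-\beta)}$. When $s>\beta+1$ we have $s^2/(s-\beta)<s(s-1)/(s-1-\beta)$, so Theorem~\ref{thm:smooth}(b) applies for every $s$. This proves (a).

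For (b), apply Theorem~\ref{thm:smooth}(b) with smoothness $\min(s,\beta+1)$, enlarging $L$ if needed. It gives $\Risk\lesssim J^{-\beta/(2\beta+1)}$. In the other direction, use $\Risk\gtrsim\eps_k$ for fixed $k$, let $\gamma\to\infty$, and then let $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rough}}

The assumption $J\ge n^{2s+\eta}$ gives $\log J\lesssim\Lambda$ and $\log n\lesssim\Lambda$.

\begin{proof}[Proof of the lower bound]
Apply Lemma~\ref{lem:lower} with $p_0=(a+b)/2$ and $A=(b-a)/2$, so that $\rho=e^{-\kappa}$. A suitable $p_*$ exists because $a<1/2<b$. Let $x=\sqrt{\kappa\Lambda/s}$, and take
\[
k=\lceil\Lambda/x\rceil,\qquad h=h_0=\frac{e^{-x}}{n\max(1,C_0A^2)},\qquad \alpha=\lambda h^s,\qquad D=\lceil C\Lambda\rceil,
\]
with $\lambda$ small and $C$ large. Assumption (1) holds, and Assumption (2) follows from Eq.~\eqref{eq:holder}. We have $(C_0A^2nh)^k\le e^{-\Lambda}=n^{2s}/J$. So the first quantity in Eq.~\eqref{eq:conditions} is $O(e^{-2sx})+o(1)$, which tends to zero. The second tends to infinity because $k=O(\sqrt\Lambda)$. Hence
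\[
\Risk(n,J)\gtrsim n^{-s}e^{-sx-\kappa k}/\Lambda\gtrsim n^{-s}e^{-2\sqrt{s\kappa\Lambda}}/\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
We use the notation of Section~\ref{sec:est2}. If $\|S\|\le1$, each eigenvalue of $S$ has the form $\cos\theta$, and $1+2t\cos\theta+t^2$ is a product of two factors $1+\zeta t$ with $|\zeta|=1$. So $\sum_iC_i(S)t^i$ is a product of $4r$ geometric series, and
\begin{equation}\label{eq:Ci}
|C_i(S)|\le\binom{i+4r-1}{4r-1}\lesssim(i+1)^{4r}.
\end{equation}

\emph{Bias.} By Eq.~\eqref{eq:locpoly}, $|\Xi_l|\lesssim h_l^s$ and $|F_{l_*}-m(0)|\lesssim\eps_*$. By Eq.~\eqref{eq:Ci},
\[
|\Phi_l-(F_l-F_{l-1})|\lesssim h_l^s(k_l+1)^{4r}\rho^{k_l}\le(k_l+1)^{4r}\eps_*.
\]
Both $k_l$ and $l_*$ are $O(\Lambda)$. The bias of $T$ is therefore $O(\Lambda^{4r+1}\eps_*)$.

\emph{Variance.} The vector $(S_l,v_{l-1},v_l)$ lies in the fixed convex body $\{\|S\|\le1,\ |v|\le C,\ |v'|\le C\}$, where $S$ ranges over symmetric block diagonal matrices. By Eq.~\eqref{eq:Ci}, $\Phi_l$ is bounded on this body by a constant.

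Put $x=l-\log n$ and $D=k_l+2r$. Then $D\le(B+C-sx)/\kappa$. In particular $D\lesssim\sqrt\Lambda+\log n$, so $D\le n$ under the assumption on $n$. Lemma~\ref{lem:poly} gives
\[
\log\E T_l^2\le C+D\log(1+CD^5e^x).
\]
If $x\le-6\log\Lambda$, the right side is bounded, because $D\lesssim\Lambda$. Otherwise $D\lesssim\sqrt\Lambda$ and $1+CD^5e^x\le\Lambda^7e^x$. The inequality between geometric and arithmetic means then gives
\[
\log\E T_l^2\le C+\frac{(B+C-sx)(x+7\log\Lambda)}{\kappa}
\le C+\frac{(B+C+7s\log\Lambda)^2}{4s\kappa}.
\]
By the choice of $B$, this is at most $\Lambda-c\sqrt\Lambda\log\Lambda$ for large $\Lambda$. Since $e^\Lambda/J=n^{-2s}$,
\[
(\E T^2/J)^{1/2}\lesssim\Lambda\,n^{-s}\exp(-c\sqrt\Lambda\log\Lambda/2)=o(\eps_*).
\]
Eq.~\eqref{eq:average} completes the proof.
\end{proof}

\subsection{Lemmas}

We begin with the prior used in the lower bounds. Let $\psi$ be smooth, even and supported on $[-1,1]$, with $|\psi|\le1$, $\int\psi=0$ and $\psi=1$ near zero. Let $\phi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Let $p_*$ be a fixed continuous density with values in $[a,b]$ that equals a constant $p_0$ near zero. Let $A>0$ satisfy $[p_0-A,p_0+A]\subset[a,b]$, and put $\rho=A/(p_0+\sqrt{p_0^2-A^2})$. The Fourier series of the Poisson kernel gives
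\begin{equation}\label{eq:poisson}
\frac1\pi\int_0^\pi\frac{\cos k\theta}{p_0+A\cos\theta}\,d\theta=\frac{(-\rho)^k}{\sqrt{p_0^2-A^2}}.
\end{equation}
For $\alpha>0$, small $0<h\le h_0$ and $\theta\in[0,\pi]$, define
\[
p_\theta(z)=p_*(z)+A\cos\theta\,\psi(z/h),\qquad
m_\theta(z)=\alpha\cos(k\theta)\,\phi(z/h_0)\frac{p_0}{p_\theta(z)}1_{\{z\ge0\}}.
\]
On $[0,1]$ we can write $m_\theta(z)=\alpha\cos(k\theta)\{\phi(z/h_0)+g(z/h)\}$, where $g=p_0/(p_0+A\cos\theta\,\psi)-1$. Each derivative of $g$, and $g$ itself, is $O(A)$. Hence
\begin{equation}\label{eq:holder}
\|m_\theta\|_s\lesssim\alpha h_0^{-s}+\alpha Ah^{-s}.
\end{equation}
Also, $m_\theta$ is constant just to the right of zero, so $m_\theta-m_\theta(0)1_{\{z\ge0\}}$ is smooth across the cut-off.

\begin{lemma}\label{lem:lower}
There is a constant $C_0$ such that the following holds for all large $n$. Let $k,D\ge1$ be integers and $h\le h_0\le1/n$. Suppose that every pair $(p_\theta,m_\theta)$ satisfies Assumptions (1) and (2), and that
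\begin{equation}\label{eq:conditions}
J\alpha^2nh_0(C_0A^2nh)^k+J(C_0\alpha^2)^D\le1/C_0,\qquad \sqrt J\rho^k/D\ge C_0.
\end{equation}
Then $\Risk(n,J)\ge\alpha\rho^k/(5D)$.
\end{lemma}

\begin{proof}
By Bernstein's inequality and the Hahn--Banach theorem, some signed measure on $[-1,1]$ of total variation at most one integrates every polynomial $F$ of degree at most $D$ to $F'(0)/D$. Reflect its negative part about zero, add this to its positive part, and put the remaining mass at zero. We obtain a random variable $\zeta\in[-1,1]$ with
\[
\E\zeta=1/D,\qquad \E\zeta^t=0\quad\text{for odd }t\text{ with }3\le t\le D.
\]
Draw $\theta_j$ uniformly on $[0,\pi]$ and $\zeta_j$ from this law, all independently. Under the prior $\Pi_\pm$, sub-population $j$ has density $p_{\theta_j}$, regression function $\pm\zeta_jm_{\theta_j}$ and $N(0,\sigma^2)$ errors.

\emph{Separation.} By Eq.~\eqref{eq:poisson}, the means of $\bar\delta$ under the two priors are opposite, and have absolute value at least $\Delta=\alpha\rho^k/D$. The standard deviation of $\bar\delta$ is $O(\alpha/\sqrt J)$. This is at most $\Delta/10$ when $C_0$ is large.

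\emph{Distance for one sub-population.} The running variables $\mathbf Z=(Z_1,\dots,Z_n)$ have the same law under both priors. Condition on them. Let $\nu$ be the number of them in $[-2h_0,2h_0]$, and let $\mu=\sigma^{-1}(\zeta m_\theta(Z_i))_{i\le n}$. Then $|\mu|^2\le C\alpha^2\nu$. With respect to the standard normal law $\mathsf N$, the standardized outcomes have densities
\[
\ell_\pm(y)=\E\{\exp(\pm\mu^\top y-|\mu|^2/2)\mid\mathbf Z\}.
\]
Since $\cosh\ge1$, we have $\ell_++\ell_-\ge2e^{-C\alpha^2\nu}$. Let $\mu'$ be a conditionally independent copy of $\mu$. The squared Hellinger distance given $\mathbf Z$ is at most
\[
\int\frac{(\ell_+-\ell_-)^2}{\ell_++\ell_-}\,d\mathsf N\le2e^{C\alpha^2\nu}\,\E\{\sinh(\mu^\top\mu')\mid\mathbf Z\}.
\]
Expand the hyperbolic sine. The term of odd order $t$ contains the factor $(\E\zeta^t)^2$, because $\zeta$ is independent of $(\theta,\mathbf Z)$. So the orders from $3$ to $D$ vanish. The orders above $D$ contribute at most $(C\alpha^2)^De^\nu$. The first order is $|\E(\mu\mid\mathbf Z)|^2$.

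The coordinate $\mu_i$ is zero unless $0\le Z_i\le2h_0$. In that case the factor $p_\theta(Z_i)$ in the likelihood cancels the denominator of $m_\theta(Z_i)$, and Bayes' formula gives
\[
\E(\mu_i\mid\mathbf Z)=\frac{\alpha\phi(Z_i/h_0)}{\sigma D}\cdot
\frac{\int_0^\pi\cos(k\theta)\prod_{l\ne i}\{1+Ap_0^{-1}\cos\theta\,\psi(Z_l/h)\}\,d\theta}
{\int_0^\pi\prod_l\{1+Ap_0^{-1}\cos\theta\,\psi(Z_l/h)\}\,d\theta}.
\]
The denominator is at least $\pi(a/p_0)^\nu$. In the numerator, powers of $\cos\theta$ below $k$ integrate to zero. So the numerator vanishes unless at least $k$ of the other running variables lie in $[-h,h]$, and it is always at most $\pi2^\nu(A/p_0)^k$ in absolute value.

Now average over $\mathbf Z$. Given $\theta$, its coordinates are independent with density at most $b$. Take a union bound over the index $i$ and the $k$ other indices. The remaining observations contribute a factor $(1+Ch_0)^n=O(1)$. The squared Hellinger distance for one sub-population is thus at most
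\[
C\{\alpha^2nh_0(CA^2nh)^k+(C\alpha^2)^D\},
\]
where $C$ does not depend on $k$ or $D$.

\emph{Conclusion.} Squared Hellinger distance is subadditive over the $J$ independent sub-populations. For large $C_0$, the two laws of the full data are therefore within $0.1$ in total variation. Under one of the priors, the sign of any estimator differs from that of the prior mean of $\bar\delta$ with probability at least $0.45$. By Chebyshev's inequality, $\bar\delta$ is within $\Delta/2$ of that mean with probability at least $0.96$. The error is then at least $\Delta/2$ with probability at least $0.41$, which proves the lemma.
\end{proof}

The next two lemmas use the notation of Section~\ref{sec:est1}. The pilot has bias $O(n^{-\min(\beta,1)/2})$ before truncation. Standard moment bounds for a binomial variable then give, for every fixed $t\ge1$,
\begin{equation}\label{eq:pilot}
\E|\hat p-p(0)|^t=O(n^{-ct}),
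\end{equation}
with $c>0$ not depending on $t$.

\begin{lemma}\label{lem:pilot}
If $M$ is large, then $|\E\hat\vartheta-\vartheta(h_0)|\lesssim h_0^s$ and $\E|\hat\vartheta-\E\hat\vartheta|^2\lesssim1/(nh_0)$.
\end{lemma}

\begin{proof}
Let $X=I-(\hat p\Gamma)^{-1}G(h_0)$. Then $\|X\|\lesssim|\hat p-p(0)|+h_0^{\min(\beta,1)}$, and $h_0$ is at most a negative power of $n$. So $\E\|X\|^{2M}\lesssim\min(\eps^2,1/n)$ for large $M$. The sum in Eq.~\eqref{eq:neumann} equals $(I-X^M)G(h_0)^{-1}v(h_0)$. With Eq.~\eqref{eq:locpoly} and $\eps\le h_0^s$, this gives the bound on the bias. It also shows that the conditional mean given the pilot has variance $O(1/n)$. Given the pilot, $\hat\vartheta$ is a sum of $M$ products of independent factors. Each factor has bounded mean and variance $O(1/(nh_0))$, and $nh_0\ge1$. The conditional variance is therefore $O(1/(nh_0))$.
\end{proof}

\begin{lemma}\label{lem:sizes}
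Suppose that $\eps<n^{-s}$ and that the condition of Theorem~\ref{thm:smooth}(b) holds. For large $n$ and $0\le l\le l_*$, we have $P_l\ge a/2$ and
\[
|P_l-p(0)|\lesssim h_l^\beta,\qquad |U_l-m(0)P_l|\lesssim h_l^s.
\]
Moreover $|W_{il}|\lesssim h_i^sh_l^\beta$ if $i>0$, and $|W_{il}|\lesssim h_l^s$ if $i=0$.
\end{lemma}

\begin{proof}
Expand $p$ at zero and use the vanishing moments of $K$. This gives the claims on $P_l$, and also $\int K_l(z)z^ip(z)\,dz=O(h_l^{i+\beta})$ for $1\le i<r$. By Lemma~\ref{lem:pilot},
\[
m(z)-Q(z)-m(0)=\sum_{1\le i<r}g_iz^i+O(z^s),\qquad |g_i|\lesssim n^{i-s}.
\]
Put $e_l=U_l-m(0)P_l$. If $s\le1$ the sum is empty and $|e_l|\lesssim h_l^s$. If $s>1$, then $nh_l\le1$ gives
\[
|e_l|\lesssim h_l^s+n^{1-s}h_l^{1+\beta}.
\]
The last term is at most $h_l^s$ when $s\le\beta+1$. When $s>\beta+1$ it is $O(h_l^s)$, because $h_l\gtrsim\eps^{1/s}\ge n^{-(s-1)/(s-1-\beta)}$.

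The quantities $W_{il}$ do not change when every $U_l$ is replaced by $e_l$. For $i>l'$ we therefore have
\[
|W_{il}|\lesssim h_i^\beta h_l^s+h_i^sh_l^\beta\lesssim h_i^sh_l^\beta,
\]
and for $i=l'$ we have $|W_{il}|\lesssim h_l^s+h_{l'}^sh_l^\beta$. By the definition of $l'$, $h_{l'}^sh_l^\beta\lesssim h_l^s$, and the reverse inequality also holds when $l'>0$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $X_1,\dots,X_n$ be independent and identically distributed vectors. Suppose that their mean $\xi$ lies in a fixed convex body $\mathcal K$ and that $\E|X_1-\xi|^2\lesssim1/h$. Let $\Phi$ be a polynomial of degree at most $D\le n$ with $|\Phi|\lesssim1$ on $\mathcal K$. Then $\Phi(\xi)$ has an unbiased estimate with second moment at most $C\{1+CD^5/(nh)\}^D$.
\end{lemma}

\begin{proof}
Let $\bar X_1,\dots,\bar X_D$ be the means of $D$ disjoint blocks of size $\lfloor n/D\rfloor$. Then $\E|\bar X_t-\xi|^2\lesssim D/(nh)$. Let $\tilde\Phi$ be the polar form of $\Phi$, that is, the symmetric function of $D$ vectors that is affine in each and satisfies $\tilde\Phi(x,\dots,x)=\Phi(x)$. The estimate is
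\[
\tilde\Phi(\bar X_1,\dots,\bar X_D)=\sum_{\mathcal I\subset\{1,\dots,D\}}\frac{(D-|\mathcal I|)!}{D!}\,\Phi^{(|\mathcal I|)}(\xi)\bigl[\bar X_t-\xi:t\in\mathcal I\bigr].
\]
The terms on the right are orthogonal, and all but $\Phi(\xi)$ have mean zero. By repeated use of Theorem~\ref{thm:markov}, the $i$-linear form $\Phi^{(i)}(\xi)$ has norm at most $C(CD^2)^i$. The second moment is therefore at most $C\sum_i\binom Di\{CD^5/(nh)\}^i$.
\end{proof}

\subsection{Identifiability}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Use the densities $p_\theta$ above, with $h$ a small constant. If $\beta>0$, take $p_*\equiv1/2$ and $A$ a small constant. If $\beta=0$, take $p_0=(a+b)/2$ and $A=(b-a)/2$. Let $g$ be a fixed smooth function on $[0,1]$ with $\|g\|_s\le L$. Choose it equal to a positive constant near zero and supported where $\psi(z/h)=1$, and set $g=0$ on $[-1,0)$.

Draw $\theta$ uniformly on $[0,\pi]$, and then a sign $\xi$ with $\E(\xi\mid\theta)=a\cos(n\theta)/p_\theta(0)$. Under the prior $\Pi_\pm$ the regression function is $\pm\xi g$, the errors are Gaussian, and the sub-populations are independent. For one sub-population, the difference between the two densities of the data is
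\[
\E\Bigl\{\xi\prod_{l=1}^np_\theta(z_l)\Bigr\}\,\bigl\{\varphi(y-\mathbf g)-\varphi(y+\mathbf g)\bigr\},
\]
where $\mathbf g=(g(z_l))_{l\le n}$ and $\varphi$ is the $N(0,\sigma^2I)$ density. The second factor vanishes unless some $z_i$ lies in the support of $g$. In that case $p_\theta(z_i)=p_\theta(0)$. The first factor is then the integral of $\cos(n\theta)$ against a polynomial in $\cos\theta$ of degree at most $n-1$, which is zero.

The data thus have the same law under both priors, for every $J$. By Eq.~\eqref{eq:poisson}, the prior means of $\bar\delta$ are $\pm ag(0)(-\rho)^n/\sqrt{p_0^2-A^2}$. Any estimator has average bias at least $c\rho^n$ under one of the priors. Finally, $\rho=e^{-\kappa}$ when $\beta=0$.
\end{proof}

\end{document}
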